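\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Lg}{\mathcal L_\gamma}

\title{A Short Convergence Proof for BRIDGE via Gap Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BRIDGE is a first-order bilevel method that trains a language-model policy together with a retriever. It omits the penalty term from the policy gradient and updates the retriever only periodically. \citet{xiao2026} proved that its idealized iteration converges up to a residual determined by the flatness of the upper-level objective. However, their proof passes through two exact lower-level minimizers and an intermediate iterate, and each passage requires further estimates. In this paper, we give a shorter, self-contained proof that compares two optimality gaps at the current iterate. The theorem then follows from one descent inequality and one drift bound. We recover it in full, with explicit constants, under weaker assumptions, and for a range of step sizes containing the original one. The same argument shows that the residual does not grow with the penalty parameter.
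\end{abstract}

\section{Introduction}

Penalty methods solve a bilevel problem by adding a multiple of the lower-level optimality gap to the upper-level objective \citep{kwon2023,shen2025}. Differentiating this gap usually requires a second copy of the lower-level variable. BRIDGE \citep{xiao2026} saves that copy by leaving the gap out of the upper-level update, and it takes a lower-level step only once every $T$ rounds. Its convergence theorem \citep[Theorem~1]{xiao2026} bounds the price of both shortcuts.

However, the original proof reaches the omitted term indirectly. It compares an exact penalized minimizer with an exact lower-level minimizer, bounds the omitted term at the former, and transfers the bound to the trajectory. It also splits each simultaneous update into two consecutive ones. This creates a stale-gradient error and a second sequence of lower-level gradients to control.

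In this paper, we avoid both detours. The penalty objective can be written in two ways: as the upper-level objective plus the lower-level gap $P$, and as the reduced objective plus the penalized gap $D$. The algorithm omits the gradient of $P$, while its lower-level steps reduce $D$. Flatness gives $P\le 2D$ up to an additive error at every value of the lower-level variable, and nothing else about flatness is needed.

The contributions are as follows.

\textbf{C1)} We give a short proof of the full convergence theorem, using only elementary calculus. The facts about value functions that the original proof quotes are proved here as needed.

\textbf{C2)} We make the constants explicit, remove the assumption on Hessians, and allow one-sided flatness with any exponent $p\in(1,2)$.

\textbf{C3)} As a by-product, we bound the residual independently of the penalty parameter, once that parameter is at least twice its minimum admissible value.

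\subsection{Related Work}

\noindent\textbf{Penalty methods and flatness.}
The closest work is \citet{xiao2026}, which contains the only earlier proof of the theorem that we know. We keep its potential function and its way of bounding the drift within a period. The flatness condition, and convergence without periodic updates, are due to \citet{jiang2025a,jiang2025b}. Our gap comparison adapts an absorption argument that \citet[Section~2]{shen2025} use to relate global solutions when the upper-level objective is Lipschitz. A distance version for approximate minimizers appears in the proof of Corollary~1 of \citet{xiao2026}, but is not used for their theorem. Treating both variables in one step follows \citet{shen2025}, and we handle the bias in the usual way for biased gradient descent \citep{ajalloeian2020}. What we add is the observation that the comparison, applied directly to the iterates, reduces the theorem to such a biased descent argument.

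\noindent\textbf{Polyak--\L{}ojasiewicz functions.}
Lemma~\ref{lem:pl} below is known. Quadratic growth appears in \citet{karimi2016}, and our proof is a finite-dimensional form of the slope argument of \citet{drusvyatskiy2021}; see also \citet{liao2023}. Smoothness of the value function is due to \citet[Lemma~A.5]{nouiehed2019}. The argument that holds one minimizer fixed can be found in \citet[Lemma~B.2]{ha2026}.

\section{Preliminaries: Penalty Objective and Value Functions}

\subsection{Bilevel problem and periodic updates}

The policy $\theta$ and the retriever $\eta$ range over finite-dimensional Euclidean spaces. The bilevel problem is to minimize $f(\theta,\eta)$ subject to $\eta\in\arg\min g(\theta,\cdot)$. For a penalty parameter $\gamma>0$, define
\begin{equation}\label{eq:defs}
\Lg=f+\gamma g,\qquad g^*(\theta)=\min_\eta g(\theta,\eta),\qquad
F(\theta)=\min_\eta\Lg(\theta,\eta)-\gamma g^*(\theta).
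\end{equation}
In \citet{xiao2026}, the functions $f$, $g$ and $F$ are written $\mathcal J_{\mathrm{RL}}$, $\mathcal L_{\mathrm{RAG}}$ and $\Lg^*$. Let $\chi_r=1$ if $T$ divides $r$, and $\chi_r=0$ otherwise. The idealized BRIDGE iteration is
\begin{equation}\label{eq:update}
\theta_{r+1}=\theta_r-a\nabla_\theta f(\theta_r,\eta_r),\qquad
\eta_{r+1}=\eta_r-\frac b\gamma\,\chi_r\nabla_\eta\Lg(\theta_r,\eta_r).
\end{equation}

\noindent\textbf{Two gaps.}
Set $P=\gamma(g-g^*)\ge0$ and $D=\Lg-\min_\eta\Lg\ge0$. The penalty objective satisfies
\begin{equation}\label{eq:identity}
\Phi:=\Lg-\gamma g^*=f+P=F+D.
\end{equation}

\subsection{Value functions under the PL condition}

We call $h(\theta,\eta)$ \emph{$\beta$-smooth} if its full gradient is $\beta$-Lipschitz. We call it \emph{$\nu$-PL} (Polyak--\L{}ojasiewicz) if $\|\nabla_\eta h\|^2\ge2\nu(h-\inf_\eta h)$ everywhere.

\begin{lemma}[Standard PL facts]\label{lem:pl}
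Let $h$ be $\beta$-smooth and $\nu$-PL, suppose that $h^*(\theta)=\min_\eta h(\theta,\eta)$ is always attained, and put $H=h-h^*$. Given $(\theta,\eta)$, let $y$ be a minimizer of $h(\theta,\cdot)$ nearest to $\eta$. Then:
\begin{itemize}
\item[(a)] $\|\eta-y\|^2\le 2H(\theta,\eta)/\nu$.
\item[(b)] $|h^*(\theta+s)-h^*(\theta)-\langle\nabla_\theta h(\theta,y),s\rangle|\le\frac\beta2(1+\frac\beta\nu)\|s\|^2$ for all $s$. In particular, $h^*$ is differentiable and $\nabla h^*(\theta)=\nabla_\theta h(\theta,y)$.
\item[(c)] $\|\nabla_\theta H(\theta,\eta)\|^2\le2\beta^2H(\theta,\eta)/\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $0<\lambda<\sqrt{\nu/2}$, let $z$ minimize the continuous, coercive function $\sqrt{H(\theta,\cdot)}+\lambda\|\cdot-\eta\|$. If $H(\theta,z)>0$, then by PL the first term has a gradient of norm at least $\sqrt{\nu/2}>\lambda$ at $z$, and a short step against this gradient lowers the sum. Hence $H(\theta,z)=0$, and comparison with the value at $\eta$ gives $\lambda\|y-\eta\|\le\lambda\|z-\eta\|\le\sqrt{H(\theta,\eta)}$. Let $\lambda\uparrow\sqrt{\nu/2}$.

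(b) Since $\nabla_\eta h(\theta,y)=0$, PL at $(\theta+s,y)$ shows that $h^*(\theta+s)$ is within $\frac{\beta^2}{2\nu}\|s\|^2$ of $h(\theta+s,y)$. By smoothness, the latter is within $\frac\beta2\|s\|^2$ of $h^*(\theta)+\langle\nabla_\theta h(\theta,y),s\rangle$.

(c) By (b), $\|\nabla_\theta H(\theta,\eta)\|=\|\nabla_\theta h(\theta,\eta)-\nabla_\theta h(\theta,y)\|\le\beta\|\eta-y\|$. Apply (a).
\end{proof}

\section{Convergence Guarantee via Gap Comparison}

We state the results first, then prove them and compare the argument with the original one.

\subsection{Assumptions and results}

\begin{assumption}[Smoothness]\label{as:smooth}
The function $f$ is $L_f$-smooth and $g$ is $L_g$-smooth. Both minima in \eqref{eq:defs} exist for every $\theta$, and $F$ is bounded below.
\end{assumption}

\begin{assumption}[Lower-level PL condition]\label{as:pl}
For some $\mu,\gamma_0>0$, the function $g$ is $\mu$-PL, and $\Lg$ is $\gamma\mu$-PL whenever $\gamma\ge\gamma_0$.
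\end{assumption}

\begin{assumption}[One-sided flatness]\label{as:flat}
For some $p\in(1,2)$ and $C\ge0$ not depending on $\gamma$ or $R$, and some $\delta_r\ge0$ with $\frac1R\sum_{r=0}^{R-1}\delta_r\le\bar\delta$,
\[
f(\theta_r,\eta^*)-f(\theta_r,\eta)\le C\|\eta-\eta^*\|^p+\delta_r
\qquad\text{for all $\eta$ and all }\eta^*\in\arg\min g(\theta_r,\cdot).
\]
\end{assumption}

Assumptions 1--3 of \citet{xiao2026} imply these. They additionally require Lipschitz Hessians, $p\le3/2$, and an absolute value on the left side of the flatness inequality. Throughout, we write
\[
L=L_f+\gamma L_g,\qquad \nu=\gamma\mu,\qquad \kappa=L_g/\mu,\qquad
\Delta=\Lg(\theta_0,\eta_0)-\gamma g^*(\theta_0)-\inf F.
\]

\begin{theorem}[Convergence with periodic updates]\label{thm:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:flat} hold. Run \eqref{eq:update} with $\gamma\ge\gamma_0$, an integer $T\ge1$, and
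\begin{equation}\label{eq:steps}
b=\frac\gamma L,\qquad 0<a\le\frac1{16(1+\kappa)^2LT}.
\end{equation}
Then, for every $R\ge1$,
\begin{equation}\label{eq:main}
\frac1R\sum_{r=0}^{R-1}\Big[\|\nabla F(\theta_r)\|^2+\|\nabla_\eta\Lg(\theta_r,\eta_r)\|^2\Big]
\le c_0\left[\frac{2\Delta}{aR}+4\kappa^2\Big(c_1\gamma^{-\frac{2(p-1)}{2-p}}+\mu\gamma\bar\delta\Big)\right],
\end{equation}
where $c_0=2+(L_g+L_f/\gamma_0)^2/\mu^2$ and $c_1=(4^pC^2\mu^{2-2p})^{1/(2-p)}$. In addition,
\begin{equation}\label{eq:lower}
\frac1R\sum_{r=0}^{R-1}\Big[\Lg(\theta_r,\eta_r)-\min_\eta\Lg(\theta_r,\eta)\Big]
\le\frac1{2\gamma\mu R}\sum_{r=0}^{R-1}\|\nabla_\eta\Lg(\theta_r,\eta_r)\|^2.
\end{equation}
\end{theorem}

Theorem~1 of \citet{xiao2026} uses the same $b$ and
\[
a=\frac{b\mu^2}{64\gamma T(L_g+\mu)^2}=\frac1{64(1+\kappa)^2LT},
\]
which satisfies \eqref{eq:steps}. It asserts \eqref{eq:lower}, together with \eqref{eq:main} up to unspecified constants independent of $R$, $T$ and $\gamma$. Our constants have this independence, so Theorem~\ref{thm:main} contains that result.

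The residual in \eqref{eq:main} has order $\bar\delta^{2(p-1)/p}$ when the penalty is tuned to $\gamma\asymp\bar\delta^{-(2-p)/p}$. For $\bar\delta\le1$, the next result gives this order without tuning, although the optimization term still depends on $\gamma$. It is not needed for Theorem~\ref{thm:main}, and we prove it last.

\begin{corollary}[Penalty-independent residual]\label{cor:free}
In the setting of Theorem~\ref{thm:main}, if $\gamma\ge2\gamma_0$, then the left side of \eqref{eq:main} is at most
\[
c_0\left[\frac{2\Delta}{aR}+4\kappa^2\Big(C+1+\frac{L_f}2\Big)^2\Big(\bar\delta^{\frac{2(p-1)}p}+\bar\delta\Big)\right].
\]
\end{corollary}

\subsection{Proofs}

Both $\gamma g$ and $\Lg$ are $\nu$-PL. Lemma~\ref{lem:pl} thus applies to $\gamma g$ with $(\beta,H)=(\kappa\nu,P)$, and to $\Lg$ with $(\beta,H)=(L,D)$. In particular, all functions in \eqref{eq:identity} are differentiable.

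\begin{lemma}[Gap comparison]\label{lem:gap}
Let $Y=(C^2(4/\nu)^p)^{1/(2-p)}$ and $\xi_r=Y+\delta_r$. Then $P\le2D+2\xi_r$ at every point $(\theta_r,\eta)$.
\end{lemma}

\begin{proof}
Let $\eta^*$ be a minimizer of $g(\theta_r,\cdot)$ nearest to $\eta$. Flatness and Lemma~\ref{lem:pl}(a) give
\begin{equation}\label{eq:half}
f(\theta_r,\eta^*)-f(\theta_r,\eta)\le P/2+\xi_r,
\end{equation}
because $C(2P/\nu)^{p/2}=(P/2)^{p/2}Y^{1-p/2}\le P/2+Y$. Therefore
\[
D\ge\Lg(\theta_r,\eta)-\Lg(\theta_r,\eta^*)=P+f(\theta_r,\eta)-f(\theta_r,\eta^*)\ge P/2-\xi_r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A subscript $r$ on a function or its gradient denotes evaluation at $(\theta_r,\eta_r)$. Put
\[
u_r=\nabla_\theta f_r,\qquad q_r=\nabla_\theta\Phi_r,\qquad v_r=\nabla_\eta\Phi_r=\nabla_\eta\Lg(\theta_r,\eta_r).
\]
Round $r$ moves the iterate by $(-au_r,-\chi_rv_r/L)$. The PL condition reads $2\nu D_r\le\|v_r\|^2$, which proves \eqref{eq:lower}. Together with \eqref{eq:identity}, Lemma~\ref{lem:pl}(c) and Lemma~\ref{lem:gap}, it also gives
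\begin{align}
\|q_r-u_r\|^2&=\|\nabla_\theta P_r\|^2\le2\kappa^2\nu P_r\le2\kappa^2\|v_r\|^2+4\kappa^2\nu\xi_r,\label{eq:bias}\\
\|q_r-\nabla F(\theta_r)\|^2&=\|\nabla_\theta D_r\|^2\le 2L^2D_r/\nu\le(L/\nu)^2\|v_r\|^2.\label{eq:reduced}
\end{align}

\noindent\textbf{Descent.}
Apply $L$-smoothness to $\Lg$ in both variables at once, and Lemma~\ref{lem:pl}(b) to $\gamma g^*$. Since $\kappa\nu\le L$,
\[
\Phi_{r+1}-\Phi_r\le-a\langle q_r,u_r\rangle-\frac{\chi_r}{2L}\|v_r\|^2+\frac{a^2L(2+\kappa)}2\|u_r\|^2.
\]
Now $-2\langle q_r,u_r\rangle=\|q_r-u_r\|^2-\|q_r\|^2-\|u_r\|^2$, and $aL(2+\kappa)\le\frac12$ by \eqref{eq:steps}. Writing $E_r=\frac12\|u_r\|^2+\frac{\chi_r}{aL}\|v_r\|^2$ and using \eqref{eq:bias}, we obtain
\begin{equation}\label{eq:descent}
\|q_r\|^2+E_r-2\kappa^2\|v_r\|^2\le\frac2a(\Phi_r-\Phi_{r+1})+4\kappa^2\nu\xi_r.
\end{equation}

\noindent\textbf{Drift.}
Let $I=\{k,\dots,\min(k+T,R)-1\}$ be a period, where $T$ divides $k$. The steps in $I$ have total length $\|v_k\|/L+a\sum_{j\in I}\|u_j\|$, and $\nabla_\eta\Lg$ is $L$-Lipschitz. For $r\in I$, Cauchy--Schwarz and $aLT\le2$ therefore give
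\[
\|v_r\|^2\le\Big(2\|v_k\|+aL\sum_{j\in I}\|u_j\|\Big)^2
\le8\|v_k\|^2+2a^2L^2T\sum_{j\in I}\|u_j\|^2\le8aL\sum_{j\in I}E_j.
\]
Each period has at most $T$ rounds, so by \eqref{eq:steps},
\begin{equation}\label{eq:drift}
\sum_{r=0}^{R-1}E_r\ge\frac1{8aLT}\sum_{r=0}^{R-1}\|v_r\|^2\ge(1+2\kappa^2)\sum_{r=0}^{R-1}\|v_r\|^2.
\end{equation}

\noindent\textbf{Summation.}
Sum \eqref{eq:descent}, and use \eqref{eq:drift} and $\Phi_R\ge\inf F$:
\[
\sum_{r=0}^{R-1}\big(\|q_r\|^2+\|v_r\|^2\big)\le\frac{2\Delta}a+4\kappa^2\sum_{r=0}^{R-1}\nu\xi_r.
\]
By \eqref{eq:reduced} and Cauchy--Schwarz, $\|\nabla F(\theta_r)\|^2+\|v_r\|^2\le(2+L^2/\nu^2)(\|q_r\|^2+\|v_r\|^2)$. Since $2+L^2/\nu^2\le c_0$ and $\nu\xi_r=c_1\gamma^{-2(p-1)/(2-p)}+\mu\gamma\delta_r$, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Flatness entered the argument only through \eqref{eq:half} at $\eta=\eta_r$, so we may use any $\xi_r$ for which that inequality holds. Let $\eta^*$ be a minimizer of $g(\theta_r,\cdot)$ nearest to $\eta_r$, and put $\sigma_r=\|\nabla_\eta f(\theta_r,\eta^*)\|$. The function $\mathcal L_{\gamma/2}$ is $(\nu/2)$-PL, and its $\eta$-gradient at $(\theta_r,\eta^*)$ has norm $\sigma_r$. Hence
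\[
\mathcal L_{\gamma/2}(\theta_r,\eta^*)-\mathcal L_{\gamma/2}(\theta_r,\eta_r)\le\sigma_r^2/\nu,
\]
which is \eqref{eq:half} with $\nu\xi_r=\sigma_r^2$.

To bound $\sigma_r$ when it is nonzero, move a distance $t>0$ from $\eta^*$ against $\nabla_\eta f(\theta_r,\eta^*)$. Smoothness and flatness give $\sigma_r\le Ct^{p-1}+\delta_r/t+L_ft/2$. Take $t=\delta_r^{1/p}$ if $0<\delta_r\le1$, take $t=\delta_r^{1/2}$ if $\delta_r>1$, and let $t\downarrow0$ if $\delta_r=0$. In each case,
\[
\sigma_r^2\le(C+1+L_f/2)^2\big(\delta_r^{2(p-1)/p}+\delta_r\big).
\]
The right side is increasing and concave in $\delta_r$, so Jensen's inequality completes the proof.
\end{proof}

\subsection{Comparison with the original proof}

Table~\ref{tab:compare} lists the estimates that are no longer needed. The gap comparison holds at every $\eta$, so no bound has to be transferred from a minimizer to an iterate. The joint expansion is taken at the point where the algorithm evaluates both gradients, so neither gradient is stale. Finally, \eqref{eq:descent} retains $\|\nabla_\theta\Phi\|^2$, so $\nabla F$ is recovered without a second appeal to flatness.

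\begin{table}[ht]
\centering
\small
\caption{\textbf{Estimates used in the two proofs.}}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}p{0.14\linewidth}p{0.48\linewidth}p{0.30\linewidth}@{}}
\toprule
\textbf{Task} & \textbf{\citet[Appendix~A.2]{xiao2026}} & \textbf{This paper}\\
\midrule
Omitted term & Distance between two exact minimizers; error at the penalized minimizer; transfer to a general $\eta$ & $P\le2D+2\xi_r$ at the iterate, giving \eqref{eq:bias}\\[3pt]
Descent & Retriever step; stale-gradient correction; policy step; combined inequality for a period & One inequality, \eqref{eq:descent}\\[3pt]
Drift & Two bounds, along $(\theta_r,\eta_{r+1})$ and $(\theta_r,\eta_r)$ & One bound, \eqref{eq:drift}\\[3pt]
Bound on $\nabla F$ & Second use of the flatness estimate & The identity $\Phi=F+D$\\[3pt]
PL facts & Quadratic growth, error bound, envelope identity and smoothness of $g^*$, all quoted & Lemma~\ref{lem:pl}, proved in full\\
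\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We proved the convergence theorem for BRIDGE by treating each round as one biased gradient step on the penalty objective. A comparison of two optimality gaps bounds the bias, and the decrease over a period pays for the rounds without a retriever update. The proof gives explicit constants under weaker assumptions, and a penalty-independent residual for $\gamma\ge2\gamma_0$. Like the original theorem, these results concern exact gradients and direct updates of the retriever parameters.

\end{document}
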